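# Lag Weights and Path Penalties for Reconstructing Regulatory Networks with Master Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract** Lasso estimates of Granger causal networks are justified by a restricted eigenvalue condition, which can fail when a transcription factor has many targets and several lags are fitted. We ask how the lags should be penalized if this condition is dropped. Suppose that the absolute effects on each gene sum to at most $R$. We show that a lag-weighted lasso is uniformly consistent at sample sizes logarithmic in the number of genes $p$ if and only if each lag is penalized more than $R$ times as heavily as every longer lag. For $R\ge1$ this reverses the usual practice. Any other weights can miss every edge of an active lag until the sample size $n$ is proportional to $p$. We then propose to minimize the total weight of directed paths, which is a linear program. With $s$ parents per gene and bounded path weights, its row-wise error is of order $s\sqrt{\log p/n}$, whatever the out-degrees. This rate is minimax optimal even for a single coefficient, and the dependence on path weights cannot be removed.

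**Keywords** Regulatory networks · graphical Granger causality · hubs · order selection · weighted lasso · minimax rate

## 1 Introduction

Regulatory networks are asymmetric. A gene usually has few regulators, but a single transcription factor, a *master regulator*, may control a large share of the genes under study. A method for inferring such networks from time course data can therefore assume small in-degrees, but it should tolerate arbitrary out-degrees.

In the framework of graphical Granger causality, the network is the support of a vector autoregressive (VAR) model, usually estimated by $\ell_1$-penalized regression. Long lags are commonly penalized more heavily than short ones, as in the truncating lasso of Shojaie and Michailidis (2010) and in Song and Bickel (2011). Shojaie et al (2012), referred to below as SBM, noted that the active lags may have gaps, and proposed to threshold the ordinary lasso instead. Their guarantee assumes the restricted eigenvalue (RE) condition of Bickel et al (2009), which they regard as mild because each gene carries its own noise. They also suggest inspecting the lasso estimate to judge whether effects decay with the lag.

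Master regulators undermine this reasoning. The average of many targets is an almost noiseless copy of their regulator, observed at a *different lag*. Existing bounds reflect this through the quantity

$$\Delta=1+\max_j\sum_{t,i}(A^t_{ij})^2,$$

where $A^t$ is the adjacency matrix at lag $t$. The RE constant of Basu and Michailidis (2015) involves the reciprocal of a spectral quantity that is at least $\Delta$. Daskalakis et al (2025), who also learn the causal order, avoid condition numbers. However, their polynomial-time guarantee requires a sample size of order $s^4\Delta^3a_0^{-4}\log p$, where $a_0$ is the smallest effect. With one master regulator, $\Delta$ is of order $p$.

For general correlated designs, the lasso can need a linear number of samples (Kelner et al 2021). The closest precedents for our remedy are the treatment of walk-summable undirected models by Kelner et al (2020) and the data-driven rescaling of Kelner et al (2024). The latter uses of order $(\alpha s^2+r)\log p$ samples when the rescaled covariance has at most $r$ eigenvalues above $\alpha$. With $\sqrt p$ regulators of $\sqrt p$ targets each, $\alpha+r$ is at least of order $\sqrt p$.

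In this study we ask which penalties find the correct lags with no assumption on eigenvalues or out-degrees. Section 2 characterizes the lag weights that do so, and introduces an estimator that chooses its own weights. Section 3 gives a network with active lags $\{1,3\}$ for which the lasso reports $\{1,2\}$. Section 4 contains lower bounds for arbitrary estimators, and Section 5 discusses what remains open.

## 2 Estimation of Regulatory Networks with Master Regulators

We first describe the model and an inequality that replaces the RE condition. We then apply the inequality to fixed and to data-driven weights.

### 2.1 Model and Notation

Let $X^u\in\mathbb R^p$ be the expression levels at time $u$, and suppose that

$$X^u=\sum_{t=1}^L A^tX^{u-t}+\varepsilon^u,\qquad u\ge u_0, \tag{1}$$

with independent $\varepsilon^u\sim\mathcal N(0,I_p)$. The unit noise variance is a choice of scale. Either $u_0\le1$ is finite and $X^u=\varepsilon^u=0$ for $u<u_0$, or $u_0=-\infty$ and the process is stable and stationary. Lag $t$ is *active* if $A^t\ne0$, and the order $d\le L$ is the largest active lag. We consider two designs.

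- **(D1)** There are $n$ independent replicates of $X^1,\dots,X^T$, where $T=L+1$. The response is $X^T$. This is the design of SBM.
- **(D2)** There is one stationary series of length $n+L$. Its last $n$ values are the responses.

Let $y_i\in\mathbb R^n$ hold the responses of gene $i$. Let $\mathcal X$ be the $n\times pL$ matrix whose column $\mathcal X_{t,j}$ holds gene $j$ at lag $t$. Write $a_i=(A^t_{ij})_{t,j}\in\mathbb R^{pL}$ for the $i$th row of the network, and put

$$\hat\Gamma=\mathcal X^{\mathsf T}\mathcal X/n,\qquad \Gamma=\mathbb E\hat\Gamma,\qquad \hat\gamma_i=\mathcal X^{\mathsf T}y_i/n .$$

Our upper bounds are deterministic on the event

$$\mathcal E(\eta)=\Big\{\max_{k,l}|\hat\Gamma_{kl}-\Gamma_{kl}|\le\eta,\quad \max_i\|\hat\gamma_i-\hat\Gamma a_i\|_\infty\le\eta\Big\}.$$

Let $V\ge1$ bound the operator norm of the covariance matrix of each single column of $\mathcal X$. Under (D1), this is just a bound on the variance of each gene.

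**Lemma 1** *If $n\ge4\log(pL)$ and $\eta_n=16V\sqrt{\log(pL)/n}$, then $\mathcal E(\eta_n)$ has probability at least $1-8(pL)^{-2}$.*

*Proof* There are at most $2(pL)^2$ deviations. Each has the form $(f^{\mathsf T}g-\mathbb Ef^{\mathsf T}g)/n$, where $f,g$ are centered, jointly Gaussian, and have covariances of norm at most $V$. Write $4f^{\mathsf T}g=\|f+g\|_2^2-\|f-g\|_2^2$. By Lemma 1 of Laurent and Massart (2000), each square is within $8V(\sqrt{nx}+x)$ of its mean with probability at least $1-2e^{-x}$. Take $x=4\log(pL)\le n$ and a union bound. □

We measure errors by their total effects on the innovations. Total effects are also used, in a different procedure, by Shin et al (2026). Put $H=T-u_0\in[L,\infty]$, and pad vectors in $\mathbb R^{pL}$ with zeros so that they are indexed by $(t,j)$ with $1\le t\le H$. Let $Z$ be the shift that moves coordinate $(t,j)$ to $(t+1,j)$ and discards lags beyond $H$. For a network $\Theta$ with rows $\theta_j$, define

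$$G_\Theta w=\sum_{t,j}w_{t,j}\,Z^t\theta_j .$$

This operator commutes with $Z$ and strictly increases lags. Hence the equation $v=w-G_\Theta w$ determines $w$ from $v$, one lag at a time. For $\Theta=A$, repeated substitution of (1) gives $\sum v_{t,j}X_j^{T-t}=\sum w_{t,j}\varepsilon_j^{T-t}$. Therefore

$$v=w-G_Aw\quad\Longrightarrow\quad v^{\mathsf T}\Gamma v=\|w\|_2^2 . \tag{2}$$

If the shift is instead truncated at lag $L$, the solution consists of the first $L$ blocks of $w$, and (2) holds with "$\ge$".

For positive weights $\omega$, write $\|v\|_\omega=\sum\omega_{t,j}|v_{t,j}|$. The next lemma, valid for either truncation, applies when each variable costs more than its own regression on its parents.

**Lemma 2** *Suppose that*

$$1+\|Z^t\theta_j\|_\omega\le\omega_{t,j}\le\bar\omega\qquad\text{for all }(t,j). \tag{3}$$

*Then $I-G_\Theta$ has a bounded inverse on $\ell_1$. If $v\in\mathbb R^{pL}$, $v=w-G_\Theta w$ and $|S|\le s$, then $\|v\|_1\le\bar\omega\|w\|_1$ and*

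$$\|w\|_1+\|v_S\|_\omega-\|v_{S^c}\|_\omega\le2\bar\omega\sqrt s\,\|w\|_2 . \tag{4}$$

*Proof* For any $w\in\ell_1$, condition (3) shows that $g=G_\Theta w$ satisfies

$$\|g\|_\omega\le\|w\|_\omega-\|w\|_1\le(1-1/\bar\omega)\|w\|_\omega .$$

Thus the Neumann series for the inverse converges. Also $\|v\|_1\le\|w\|_1+\|g\|_\omega\le\bar\omega\|w\|_1$. Finally, the triangle inequality on $S$ and on $S^c$ gives

$$\|v_S\|_\omega-\|v_{S^c}\|_\omega\le\|w_S\|_\omega-\|w_{S^c}\|_\omega+\|g\|_\omega\le2\|w_S\|_\omega-\|w\|_1,$$

and $\|w_S\|_\omega\le\bar\omega\sqrt s\|w\|_2$. □

### 2.2 Penalized Estimation Methods

#### 2.2.1 Lag-Weighted Lasso

Given lag weights $\psi_1,\dots,\psi_L>0$, consider

$$\tilde a_i\in\operatorname*{argmin}_\theta\ n^{-1}\|y_i-\mathcal X\theta\|_2^2+\lambda\sum_{t=1}^L\psi_t\sum_{j=1}^p|\theta_{t,j}| . \tag{5}$$

Let $\mathcal A(s,R)$ be the class of networks with $\|a_i\|_0\le s$ and $\|a_i\|_1\le R$ for all $i$. Out-degrees are unrestricted. Define the margin

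$$\delta=\min_{1\le t\le L}\Big(\psi_t-R\max_{t'>t}\psi_{t'}\Big),$$

where an empty maximum is zero.

**Theorem 1 (Characterization of Valid Lag Weights)** *Under either design, the following hold.*

*(i) Suppose $\delta>0$. Scale the weights so that $\delta=1$, and let $\bar\psi=\max_t\psi_t$. If $A\in\mathcal A(s,R)$, $\lambda\ge4(1+R)\eta$ and $32(1+R)^2\bar\psi^2s\eta\le1$, then on $\mathcal E(\eta)$ every solution of (5) satisfies*

$$\max_i\|\tilde a_i-a_i\|_1\le16(1+R)\bar\psi^2s\lambda .$$

*(ii) Suppose $\delta\le0$, and let $m=\lfloor(p-1)/2\rfloor\ge4n$. There is a network in $\mathcal A(1,R)$, with $V=1+R^2$ and with $m$ edges of size $R$ at its last active lag, for which the following has probability at least $1-e^{-(m-1)/8}$: for every $\lambda>0$, every solution of (5) sets all $m$ of these edges to zero.*

*Proof* (i) Fix $i$, let $S$ be the support of $a_i$, and put $v=\tilde a_i-a_i$. Truncate the shift at lag $L$ and write $v=w-G_Aw$. Then $\|v\|_1\le(1+R)\|w\|_1$. Since $\|Z^ta_j\|_\psi\le R\max_{t'>t}\psi_{t'}$, condition (3) holds for $\omega_{t,j}=\psi_t$. Comparing the objective at $\tilde a_i$ and at $a_i$ gives

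$$v^{\mathsf T}\hat\Gamma v\le2\eta\|v\|_1+\lambda\big(\|v_S\|_\psi-\|v_{S^c}\|_\psi\big).$$

By (4) and the condition on $\lambda$,

$$v^{\mathsf T}\hat\Gamma v+\tfrac\lambda2\|w\|_1\le2\lambda\bar\psi\sqrt s\,\|w\|_2 . \tag{6}$$

In particular, $\|w\|_1\le4\bar\psi\sqrt s\|w\|_2$. By (2) and the condition on $\eta$,

$$v^{\mathsf T}\hat\Gamma v\ge\|w\|_2^2-\eta(1+R)^2\|w\|_1^2\ge\tfrac12\|w\|_2^2 .$$

Substituting in (6) yields $\|w\|_2\le4\lambda\bar\psi\sqrt s$. Hence $\|w\|_1\le16\bar\psi^2s\lambda$, which proves (i).

(ii) Choose $t<t'$ with $\psi_t\le R\psi_{t'}$. Let a gene $h$ without parents act with coefficient $R$ on $m$ early targets at lag $t'-t$, and on $m$ late targets at lag $t'$. There are no other edges. For each early target $c$,

$$\mathcal X_{t,c}=R\,\mathcal X_{t',h}+\xi_c,$$

where the $\xi_c$ are independent $\mathcal N(0,I_n)$ vectors. By Wendel (1962), their convex hull misses the origin with probability

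$$2^{-(m-1)}\sum_{k=0}^{n-1}\binom{m-1}{k}\le e^{-(m-1)/8}, \tag{7}$$

where the last step is Hoeffding's inequality.

Almost surely any $n$ of the $\xi_c$ are linearly independent, so the origin is not on the boundary of the hull. When it is in the interior, the hull contains $\epsilon R\mathcal X_{t',h}$ for some $\epsilon>0$. There is then a probability vector $\pi$ with

$$\sum_c\pi_c\mathcal X_{t,c}=(1+\epsilon)R\,\mathcal X_{t',h}.$$

A coefficient $b\ne0$ on $\mathcal X_{t',h}$ can thus be moved to the columns $\mathcal X_{t,c}$ without changing the fit. The penalty changes by at most

$$\lambda|b|\Big(\frac{\psi_t}{(1+\epsilon)R}-\psi_{t'}\Big)<0 .$$

So no minimizer, in any row, uses the column $\mathcal X_{t',h}$. □

For fixed $L$, $R$, $V$ and $\psi$, part (i) and Lemma 1 give consistency as soon as $n\gg s^2\log p$. In part (ii), a sample size proportional to $p$ is still insufficient, and thresholding cannot restore the lost edges. In particular, for $L\ge2$ the ordinary lasso is valid exactly when $R<1$. For $R\ge1$, all weights with $\psi_1\le\psi_2$ fail. This remains true for data-dependent weights, since the event in (7) does not involve them.

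#### 2.2.2 Path-Penalized Estimate

Fixed weights require knowledge of $R$, and for $R>1$ they must vary by a factor exceeding $R^{L-1}$. Condition (3) suggests weighting genes instead. For a network $\Theta$, define

$$|\Theta|_{ij}=\sum_{t=1}^L|\Theta^t_{ij}|,\qquad \omega(\Theta)=\sum_{k\ge0}|\Theta|^k\mathbf 1\in[1,\infty]^p .$$

Thus $\omega_i(\Theta)$ is the total absolute weight of the directed paths ending at gene $i$, with repeated vertices allowed. It is a version of the index of Katz (1953). When $\omega=\omega(\Theta)$ is finite and the same weights are used at every lag,

$$\omega_i=1+\|\theta_i\|_\omega , \tag{8}$$

so (3) holds automatically.

Let $\mathcal K(s,W)$ be the class of networks with $\|a_i\|_0\le s$ and $\omega_i(A)\le W$ for all $i$. It allows feedback loops and any number of master regulators. The absolute moving average coefficients of gene $i$ sum to at most $\omega_i(A)$, so we may take $V\le W^2$ under both designs.

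The weights $\omega(A)$ are unknown, so we minimize them over the networks compatible with the data. Put $F_i=\{\theta:\|\hat\gamma_i-\hat\Gamma\theta\|_\infty\le\lambda\}$. The estimate is obtained in three steps.

(i) Solve the following linear program in $\mu\in\mathbb R^p$ and $q_1,\dots,q_p\in\mathbb R^{pL}$, and set $\hat a_i=q_i/\mu_i$:

$$\min\sum_j\mu_j\quad\text{subject to}\quad\mu_j\ge1+\sum_{i,t}|(q_i)_{t,j}|,\qquad\|\mu_i\hat\gamma_i-\hat\Gamma q_i\|_\infty\le\lambda\mu_i\quad\text{for all }i,j. \tag{9}$$

(ii) Retain the edges with $|\hat A^t_{ij}|>\tau$.

(iii) Declare a lag active if it retains an edge, and let $\hat d$ be the largest such lag.

The sets $F_i$ are those of the Dantzig selector (Candès and Tao 2007), used for VAR models by Han et al (2015). The linearization in (9) and the proof of the next lemma follow standard arguments for Markov decision processes (Manne 1960). Nesterov and Protasov (2013) study related row-wise optimization of nonnegative matrices.

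**Lemma 3** *Suppose that $a_i\in F_i$ for all $i$ and that $\omega(A)$ is finite. Then (9) has a solution. Any resulting $\hat A$ minimizes $\mathbf 1^{\mathsf T}\omega(\Theta)$ over the networks with rows $\theta_i\in F_i$. Moreover, $\hat\omega=\omega(\hat A)$ satisfies*

$$\|\hat a_i\|_{\hat\omega}\le\|a_i\|_{\hat\omega}\quad\text{and}\quad\hat\omega_i\le\omega_i(A)\qquad\text{for all }i.$$

*Proof* With $\theta_i=q_i/\mu_i$, the constraints say that $\theta_i\in F_i$, $\mu\ge\mathbf 1$ and $\mu^{\mathsf T}\ge\mathbf 1^{\mathsf T}+\mu^{\mathsf T}|\Theta|$. Iterating gives $\mu^{\mathsf T}\ge\mathbf 1^{\mathsf T}\sum_k|\Theta|^k$, and equality is feasible whenever the sum is finite. So the program is feasible and bounded below, and it minimizes $\mathbf 1^{\mathsf T}\omega(\Theta)$.

Suppose that $\|a_i\|_{\hat\omega}=\|\hat a_i\|_{\hat\omega}-\epsilon$ with $\epsilon>0$. Let $\Theta$ be $\hat A$ with row $i$ replaced by $a_i$. By (8), the monotone map $z\mapsto\mathbf 1+|\Theta|z$ sends $\hat\omega$ to $\hat\omega-\epsilon e_i$. Its iterates from $0$ therefore stay below $\hat\omega-\epsilon e_i$. They converge to $\omega(\Theta)$, which contradicts minimality. This proves the first inequality.

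That inequality and (8) give $\hat\omega\le\mathbf 1+|A|\hat\omega$. Iterating, and using $|A|^k\hat\omega\to0$, proves the second. □

**Theorem 2 (Consistency of the Path-Penalized Estimate)** *Let $A\in\mathcal K(s,W)$ and $\eta\le\lambda\le(64W^4s)^{-1}$. Under either design, the following hold on $\mathcal E(\eta)$.*

*(i) Estimation: $\max_i\|\hat a_i-a_i\|_1\le43W^4s\lambda$.*

*(ii) Edge selection: if $\tau\ge43W^4s\lambda$, then no false edge is retained, and every edge with $|A^t_{ij}|>2\tau$ is retained with the correct sign.*

*(iii) Order selection: if, in addition, each active lag contains such an edge, then the set of active lags is recovered exactly and $\hat d=d$.*

*Proof* The weights $\hat\omega$ are only known to satisfy (3) for $\hat A$. We therefore apply Lemma 2 to the estimated network, and then compare its total effects with the true ones.

On $\mathcal E(\eta)$ we have $a_i\in F_i$, so Lemma 3 applies. Put $v_i=\hat a_i-a_i$ and $D=\max_i\|v_i\|_1$. By (8), both $\|a_i\|_1$ and $\|\hat a_i\|_1$ are at most $W-1$, so $D\le2W-2$. With the shift truncated at $H$, define $w_i$, $\hat w_i$ and $\kappa$ by

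$$v_i=w_i-G_Aw_i=\hat w_i-G_{\hat A}\hat w_i,\qquad\kappa=\max_i\|w_i\|_2 .$$

First, $\|\hat\Gamma v_i\|_\infty\le2\lambda$, because $a_i$ and $\hat a_i$ both lie in $F_i$. By (2),

$$\kappa^2\le\max_i\big(v_i^{\mathsf T}\hat\Gamma v_i+\eta\|v_i\|_1^2\big)\le\lambda(2D+D^2)\le4W^2\lambda . \tag{10}$$

The upper bound on $\lambda$ now gives $2W\sqrt s\,\kappa\le1/2$.

Next, let $S$ be the support of $a_i$. The first inequality of Lemma 3 implies $\|(v_i)_{S^c}\|_{\hat\omega}\le\|(v_i)_S\|_{\hat\omega}$. Lemma 2, with $\Theta=\hat A$, $\omega=\hat\omega$ and $\bar\omega=W$, then yields

$$\|\hat w_i\|_1\le2W\sqrt s\,\|\hat w_i\|_2,\qquad\|v_i\|_1\le W\|\hat w_i\|_1 . \tag{11}$$

To bound $\|\hat w_i\|_2$, note that

$$(I-G_A)\hat w_i=v_i+(G_{\hat A}-G_A)\hat w_i=v_i+\sum_{t,j}(\hat w_i)_{t,j}Z^tv_j .$$

By Lemma 2 with weights $\omega(A)$, the operator $(I-G_A)^{-1}$ is bounded on $\ell_1$. It commutes with $Z$, so

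$$\hat w_i=w_i+\sum_{t,j}(\hat w_i)_{t,j}Z^tw_j .$$

Since $Z$ does not increase the $\ell_2$ norm, $\|\hat w_i\|_2\le\kappa(1+\|\hat w_i\|_1)$. Inserting this in (11) and using $2W\sqrt s\,\kappa\le1/2$ gives $\|\hat w_i\|_1\le4W\sqrt s\,\kappa$. Hence $D\le4W^2\sqrt s\,\kappa$.

Finally, the second inequality in (10) gives

$$D^2\le16W^4s\lambda(2D+D^2)\le32W^4s\lambda D+D^2/4 .$$

Thus $D\le(128/3)W^4s\lambda$, which proves (i). Parts (ii) and (iii) follow because every entry is estimated to within $\tau$. □

We add some remarks on the scope of these results.

1. With $\lambda=\eta_n$, the error is $O(VW^4s\sqrt{\log(pL)/n})$. The whole network is recovered, for a suitable $\tau$, from a sample of order $V^2W^8s^2\min(a_0,1)^{-2}\log(pL)$. The quantity $\Delta$ does not appear. Step (i) needs a value for $V$, but not for $s$, $R$ or $W$.

2. Neither theorem implicitly assumes the RE condition. In the network of Theorem 1(ii), which has $W=1+R$, the vector $v=e_{t',h}-(Rm)^{-1}\sum_ce_{t,c}$ satisfies $v^{\mathsf T}\Gamma v=1/(R^2m)$. For $R\ge1/3$ it lies in the cone $\|v_{S^c}\|_1\le3\|v_S\|_1$ used by SBM, with $|S|=1$.

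3. The path weights are finite exactly when $|A|$ has spectral radius below one. For nonnegative effects this is ordinary stability, and $\omega_i(A)$ is the long-run response of gene $i$ to a sustained unit input to all genes. For effects of both signs it is stronger than stability.

4. The proofs use (2) only as the inequality $v^{\mathsf T}\Gamma v\ge\|w\|_2^2$. Theorems 1(i) and 2 therefore hold for any noise covariance with smallest eigenvalue at least one.

## 3 An Illustrative Example

Theorem 1(ii) shows that the true edges of a lag can be lost. We now show that a gap can disappear altogether, even when all effects are below one and the columns are standardized. We use the lag pattern $\{1,3\}$ that motivated SBM.

Take design (D1) with $L=3$ and $p=2m+2$. Two regulators $h_1,h_2$ have no parents. There are $m$ early targets $c$ and $m$ late targets $l$, with

$$X_c^u=0.9\,(X_{h_1}^{u-1}+X_{h_2}^{u-1})+\varepsilon_c^u,\qquad X_l^u=0.9\,(X_{h_1}^{u-3}+X_{h_2}^{u-3})+\varepsilon_l^u .$$

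Here $s=2$, $V=2.62$ and $W=2.8$, so Theorem 2 recovers the network from $O(\log p)$ replicates.

**Proposition 1** *Consider the lasso with all penalty weights equal to one, or with weight $\hat\Gamma_{kk}^{1/2}$ on column $k$. There is an absolute constant $C$ such that, if $n\le m/4$ and $\lambda$ is nonrandom with $C\sqrt{\log p/n}\le\lambda\le1$, then with probability tending to one as $p\to\infty$, every solution satisfies*

$$\|\tilde A^1\|_0\ge m,\qquad\|\tilde A^2\|_0\ge m,\qquad\tilde A^3=0 .$$

*Proof* For large $C$, Lemma 1 and a chi-squared tail bound allow us to assume $\mathcal E(0.01)$ and $\max_i\|y_i\|_2^2\le4n$. All penalty weights then lie in $[0.99,1.63]$, and those of the regulators lie in $[0.99,1.01]$. By (7), we may also assume that $0.9(\mathcal X_{3,h_1}+\mathcal X_{3,h_2})$ is a convex combination of the columns $\mathcal X_{2,c}$.

As in Meinshausen and Bühlmann (2006), we solve a restricted problem and check the remaining optimality conditions by independence. For a late target $i$, let $M$ be the set of early targets at lag 2. For an early target, let $M$ be the two regulators at lag 1. For a regulator, let $M$ be empty. Let $r$ be the residual of the lasso restricted to $M$, and put $\phi(x)=2x^{\mathsf T}r/n$. Then $r$ is a function of $(y_i,\mathcal X_M)$, and $\|r\|_2\le\|y_i\|_2$.

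Each column outside $M$ is independent of $(y_i,\mathcal X_M)$, except for $\mathcal X_{3,h_1}$ and $\mathcal X_{3,h_2}$ when $i$ is a late target. In that case their difference is independent of $(y_i,\mathcal X_M)$. For each such independent vector $x$, conditionally on $r$, the variable $\phi(x)$ is centered Gaussian with variance at most $4V\|r\|_2^2/n^2$. A union bound over at most $4p^2$ cases gives $|\phi(x)|\le0.01\lambda$ for all of them, with probability tending to one when $C$ is large.

For a late target, restricted optimality gives $|\phi(\mathcal X_{2,c})|\le1.63\lambda$ for every $c$. Taking the convex combination, and using the bound on the difference of the two regulators,

$$|\phi(\mathcal X_{3,h_k})|\le\tfrac12\big(1.63/0.9+0.01\big)\lambda<0.99\lambda,\qquad k=1,2 .$$

So in every row the optimality conditions hold strictly outside $M$. All lasso solutions have the same residual, and hence all are supported on $M$.

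It remains to exclude the zero solution for the targets. On $\mathcal E(0.01)$, the entries of $\hat\gamma_i$ are within $0.028$ of their means. On $M$ these means are $0.9$ for an early target and $1.62$ for a late target. Hence twice each such entry exceeds $\lambda$ times its weight, and zero is not optimal. □

The lasso thus reports a model of order two with no gap, in which the early targets regulate the late ones. Every edge that it reports at lag 2 is false.

## 4 Lower Bounds for Arbitrary Estimators

Under the RE condition, the row-wise $\ell_2$ error of the lasso is of order $\sqrt{s\log p/n}$. We show that master regulators raise this by a factor $\sqrt s$ for every estimator. We also show that stability, sparsity and bounded variances cannot replace the bound on path weights. Let $N$ be the number of observed expression vectors, so that $N=nT$ under (D1) and $N=n+L$ under (D2).

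**Theorem 3 (Limits of Estimation and Order Selection)** *Under either design, the following hold.*

*(i) Let $L\ge2$, $1\le k=s-1\le p-2$, and*

$$\rho=\min\Big\{1,\ k\sqrt{\tfrac2N\log\big(1+\tfrac{p-2}{25k^2}\big)}\Big\}.$$

*There are two families in $\mathcal K(s,3)$, the first of order one and the second with a fixed entry of $A^2$ equal to $\rho$, such that every test between them has maximal error probability at least $3/8$. In particular, every estimator of that entry errs by at least $\rho/2$, with probability at least $3/8$, at some network in $\mathcal K(s,3)$.*

*(ii) Let $\ell\ge1$, $L\ge2\ell+1$, $p\ge2\cdot8^\ell$ and $s=\max(9,\ell+1)$. There are two stable networks in $\mathcal A(s,3)\cap\mathcal K(s,3\cdot4^\ell)$, with all variances at most $18$, of which one has order two and the other has an edge of size one at lag $2\ell+1$. If $N\le4^\ell/8$, every test between them has maximal error probability at least $3/8$.*

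*Proof* In both parts it suffices to bound by $1/4$ the total variation distance between two laws of the data, or between two mixtures of such laws.

(i) Let a gene $h$ without parents have $m=p-2$ targets $X_c^u=X_h^{u-1}+\varepsilon_c^u$. Put $b=\rho/(2k)$. For a set $J$ of $k$ targets, let the remaining gene $z$ follow one of

$$X_z^u=b\sum_{c\in J}X_c^{u-1}+\varepsilon_z^u,\qquad X_z^u=\rho X_h^{u-2}-b\sum_{c\in J}X_c^{u-1}+\varepsilon_z^u .$$

All path weights are at most $\max(2,1+2\rho)\le3$. In both cases,

$$X_z^u=kbX_h^{u-2}+r^u,\qquad r^u=\pm b\sum_{c\in J}\varepsilon_c^{u-1}+\varepsilon_z^u .$$

The data are therefore a fixed function of at most $N$ independent, identically distributed pairs $((\varepsilon_c^{u-1})_c,r^u)$, and of independent variables whose law depends on neither $J$ nor the sign. The problem reduces to learning the sum of a sparse regression vector. We use the second moment argument familiar from that problem (Collier et al 2017; Cai and Guo 2017).

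Fix a sign and let $P_J$ be the law of one pair. Let $Q$ be the product of its two marginals, which depends on neither $J$ nor the sign. After scaling $r^u$ to unit variance, $Q$ is standard normal and $P_J$ has covariance $I+B_J$, where $B_J$ has off-diagonal block $\pm b\mathbf 1_J/\sqrt{1+kb^2}$ and norm below one. Gaussian integration gives

$$\int\frac{dP_J}{dQ}\frac{dP_{J'}}{dQ}\,dQ=\det(I-B_JB_{J'})^{-1/2}=\Big(1-\frac{b^2|J\cap J'|}{1+kb^2}\Big)^{-1}\le e^{2b^2|J\cap J'|},$$

since $kb^2\le1/4$.

Let $J,J'$ be independent and uniform. The moment generating function of $|J\cap J'|$ is at most that of a binomial variable with parameters $k$ and $k/m$ (Hoeffding 1963, Theorem 4). Hence

$$1+\chi^2\big(\mathbb E_JP_J^{\otimes N},Q^{\otimes N}\big)\le\exp\Big(\frac{k^2}{m}\big(e^{2Nb^2}-1\big)\Big)\le e^{1/25}.$$

Each of the two mixtures is within total variation distance $\frac12(e^{1/25}-1)^{1/2}<1/8$ of $Q^{\otimes N}$, which proves (i).

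(ii) The genes are the vertices of a complete 8-ary tree with levels $0,\dots,\ell$, further genes $g_0,\dots,g_\ell$ and $z$, and isolated genes as needed. For a vertex $\alpha$, a bar denotes the average over the eight vertices directly below it, taken to be zero at the leaves. Fix one vertex $\alpha_k$ on each level $k$. For $\alpha$ on level $k$, let

$$X_\alpha^u=X_{g_k}^{u-1}-2\bar X_\alpha^{u-2}+\varepsilon_\alpha^u,\qquad X_{g_k}^u=2\bar X_{\alpha_k}^{u-1}+\varepsilon_{g_k}^u .$$

In the first network $z$ has no parents. In the second,

$$X_z^u=\sum_{k=0}^\ell(-2)^{k-\ell}X_{g_k}^{u-2k-1}+\varepsilon_z^u . \tag{12}$$

Both networks are acyclic, hence stable, and both lie in $\mathcal A(s,3)$. The path weight $\omega_k$ on level $k$ satisfies $\omega_k=2\omega_{g_k}=2+4\omega_{k+1}$, with $\omega_{\ell+1}=0$. So $\omega_k\le\frac83\,4^{\ell-k}$ and $\omega_z\le1+\frac83\,2^\ell$. All path weights are thus at most $3\cdot4^\ell$.

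Fix $u$. Read level $k$ at time $u-2k$ and $g_k$ at time $u-2k-1$, and omit the time indices. Starting from the leaves, define

$$\zeta_\alpha=\varepsilon_\alpha-2\bar\zeta_\alpha,\qquad U_k=X_{g_k}-2U_{k+1},\qquad U_{\ell+1}=0 .$$

The $\zeta_\alpha$ on one level are independent. By induction, $\operatorname{Var}(2\bar\zeta_\alpha)\le1$ and $\operatorname{Var}\zeta_\alpha\le2$. A second induction gives $X_\alpha=\zeta_\alpha+U_k$ on level $k$. Substituting this in the equation for $g_k$ yields

$$U_k=2\bar\zeta_{\alpha_k}+\varepsilon_{g_k},\qquad\text{so that}\qquad\operatorname{Var}U_k\le2 .$$

Hence $X_\alpha$ and $X_{g_k}=U_k+2U_{k+1}$ have variance at most $18$. The sum in (12) equals $(-2)^{-\ell}U_0$, so its variance is at most $2\cdot4^{-\ell}$.

Conditionally on the entire trajectories of the other genes, the two models differ only by this shift in the means of $N$ independent unit-variance normal variables. The Kullback–Leibler divergence is therefore at most $N4^{-\ell}\le1/8$. Pinsker's inequality completes the proof. □

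Fix $W\ge3$ and $\epsilon>0$. Suppose that $2\le s\le p^{1/2-\epsilon}$, $s^2\log p=o(n)$ and $L\ge2$, with $L$ bounded under (D1), or $L\le\min(n,p)$ under (D2). Theorems 2 and 3(i) then show that the minimax rate in probability over $\mathcal K(s,W)$, for the loss $\max_i\|\hat a_i-a_i\|_q$, is

$$s\sqrt{\log p/n}\qquad\text{for every }1\le q\le\infty .$$

Part (ii) shows that the required sample size must grow polynomially with $W$, as it does in Theorem 2. Without a bound on $W$, it can grow exponentially with $L$, as it does in Theorem 1(i).

## 5 Discussion

Independent noise in each gene does not make a time course design well conditioned. The targets of a master regulator jointly reproduce it at a shorter lag, and an $\ell_1$ penalty selects whichever representation is cheaper. The remedy is to charge more for each variable than for its regression on its parents. For lag weights this requirement is necessary and sufficient, and the path penalty enforces it from the data. Proposition 1 also shows that a lasso estimate without gaps is not, by itself, evidence that the true network has none.

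Several questions remain open. The powers of $W$ in the upper and lower bounds do not match, and neither does the dependence on $L$ under (D1). Theorem 3(i) uses weak edges, so a smaller threshold may be possible when all nonzero effects are bounded below. Finally, the results are theoretical and their constants are conservative. The performance of (9) on expression data has not been assessed.
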